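# An $(8/7+\varepsilon)$-approximation for the multi-criteria $TSP(1,2)$ with any fixed number of criteria

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper deals with the minimization version of the symmetric $k$-criteria traveling salesman problem with distances one and two. For every fixed $k$ and $\varepsilon\in(0,1]$, we give a deterministic polynomial-time algorithm which approximates the Pareto curve within ratio $8/7+\varepsilon$, using at most $\lceil 8/\varepsilon\rceil^k$ tours. We also show that every constant ratio below 2 requires, in the worst case, a number of tours exponential in $k$.

### 1.1. *The problem with one criterion*

In the $TSP(1,2)$, one looks for a shortest Hamiltonian cycle in a complete graph whose edges have length 1 or 2. Papadimitriou and Yannakakis [PAPADIMITRIOU 93] proved that the problem is **APX**-hard. They also reached the ratio $7/6$ by linking the cycles of a triangle-free cycle cover with a matching. Berman and Karpinski [BERMAN 06] lowered the ratio to $8/7$. Adamaszek, Mnich and Paluch [ADAMASZEK 18] obtained the same ratio by combining several copies of a cycle cover with a relaxed matching. Recently, Zhong [ZHONG 26] showed that local search achieves $11/10+\varepsilon$.

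These analyses count the edges of length 1. With several criteria, an edge may be short for one criterion and long for another, and a single count no longer measures the quality of a tour.

### 1.2. *The problem with several criteria*

Angel, Bampis and Gourvès [ANGEL 04] obtained the ratio $3/2$ for two criteria. For $k\geq3$, Angel, Bampis, Gourvès and Monnot [ANGEL 05] proposed the nearest neighbor algorithm KNN, which achieves the ratio $2k/(k+1)$ with $k!$ tours. They also proved lower bounds on the ratio in terms of the number of tours, and asked for the gap between the two kinds of results to be reduced.

Manthey and Ram [MANTHEY 09] then gave a randomized algorithm with ratio $4/3$ for every fixed $k$. To our knowledge, no better ratio has been published.

| | Criteria | Ratio | Type |
|---|---|---|---|
| [ANGEL 04] | $k=2$ | $3/2$ | deterministic |
| [ANGEL 05] | fixed $k\geq 3$ | $2k/(k+1)$ | deterministic |
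| [MANTHEY 09] | fixed $k$ | $4/3$ | randomized |
| This paper (Theorem 3) | fixed $k$ | $8/7+\varepsilon$ | deterministic |

**Table 1.** *Approximation ratios for the $k$-criteria $TSP(1,2)$.*

Our main tool is Theorem 2. From any triangle-free cycle cover $R$ and any point $x$ of the subtour polytope, it builds a single tour whose length on each criterion is at most $5/7$ of that of $R$ plus $3/7$ of that of $x$, up to an additive $O(k^2\sqrt n)$.

Several ideas come from earlier work. The combination of a cycle cover with a matching is closest in spirit to [PAPADIMITRIOU 93, ADAMASZEK 18]. The use of subtour constraints to verify the odd-set constraints of a matching polytope goes back to Wolsey [WOLSEY 80]. The cover is computed with a local search theorem of Bosch-Calvo, Grandoni, Kobayashi and Noguchi [BOSCH-CALVO 26]. Matchings are merged along pieces of alternating paths, as in the work on multi-budgeted matchings [CHEKURI 11, GRANDONI 14].

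### 1.3. *Organization of the paper*

Section 2 contains the definitions and the known results that we use. Section 3 bounds the number of tours from below. Section 4 presents the algorithm. The cycle cover is computed in Subsection 4.1, its cycles are linked in Subsection 4.2, and the ratio is established in Subsection 4.3. Section 5 gives some final remarks.

## 2. Generalities

Let $G=(V,E)$ be a complete graph on $n$ vertices. Each edge $e$ has $k$ distances $d_1(e),\dots,d_k(e)\in\{1,2\}$. We identify a multiset of edges with its incidence vector, and we write $D_i(x)=\sum_e d_i(e)x_e$ for $x\in\mathbb R^E$.

As in [ANGEL 05], a set of tours is an *$\alpha$-approximate Pareto curve* if, for every tour $T^*$, it contains a tour $T$ with $D_i(T)\leq(1+\alpha)D_i(T^*)$ for all $i$. The corresponding *ratio* is $1+\alpha$.

We denote by $\delta(S)$ the set of edges with exactly one end in $S$, and by $x(S,S')$ the sum of $x$ over the edges between two disjoint sets $S$ and $S'$. The *subtour polytope* is defined by

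$$0\leq x\leq 1,\qquad x(\delta(v))=2\quad(v\in V),\qquad x(\delta(S))\geq2\quad(\emptyset\neq S\subsetneq V).$$

It contains every tour, and linear programs over it can be solved in polynomial time [GRÖTSCHEL 88].

A *2-matching* is a set of edges of maximum degree at most 2. It is a *cycle cover* if every vertex has degree 2. For a multiset $F$ of edges of maximum degree at most 2, let

$$L_i(F)=D_i(F)+2(n-|F|)=2n-\sum_{e\in F}(2-d_i(e)).$$

This number lies in $[n,2n]$. Suppose that $F$ has $c$ cycles, where two parallel edges count as a cycle. By deleting one edge of each cycle and joining the resulting paths, we get a tour $T$ with

$$D_i(T)\leq L_i(F)+c\qquad(i=1,\dots,k).\tag{1}$$

We use three known facts.

FACT 1 ([BOSCH-CALVO 26], Theorem 2).– *Consider a simple graph with nonnegative edge weights $w$, a triangle-free 2-matching $N$, and $\eta\in(0,1]$. If $w(N)$ is less than $1-\eta$ times the maximum weight of a triangle-free 2-matching, then there is a triangle-free 2-matching $N'$ with $w(N')>w(N)$ and $|N\triangle N'|\leq7/\eta$.*

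Given positive integer capacities $b$ on the nodes of a multigraph, a *$b$-matching* is a nonnegative integer vector on the edges whose sum at each node $v$ is at most $b(v)$.

FACT 2 ([EDMONDS 65]; see [SCHRIJVER 03], Chapter 31).– *A vector $z\geq0$ is a convex combination of $b$-matchings if and only if every slack $b(v)-z(\delta(v))$ is nonnegative and*

$$z(\delta(U))+\sum_{v\in U}\big(b(v)-z(\delta(v))\big)\geq1\quad\text{whenever }b(U)\text{ is odd}.$$

*For rational $z$, such a combination can be computed in polynomial time* [GRÖTSCHEL 88].

FACT 3.– *Suppose that each of $m$ objects has a probability distribution on a finite list of options, and that $q$ functions are sums of one term per object. One can compute in polynomial time new distributions which give the same $q$ expectations, and of which all but at most $q$ are concentrated on one option.*

Indeed, a basic nonnegative solution of the corresponding $m+q$ equations has at most $m+q$ positive entries.

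## 3. Non-approximability with few tours

The following bound uses Hamiltonian decompositions of complete graphs, as do the lower bounds of [ANGEL 05].

THEOREM 1.– *Let $0<\beta<1$ and $s=\lfloor\beta k/2\rfloor$. There is an instance of the $k$-criteria $TSP(1,2)$ in which every $(1-\beta)$-approximate Pareto curve contains at least $2^s$ tours.*

PROOF.– We may assume $s\geq1$. Let $n=2\binom ks+1$. By Walecki's construction [LUCAS 92], the complete graph on $n$ vertices decomposes into $\binom ks$ tours. Index them as $T_S$, where $S$ ranges over the sets of $s$ criteria. Give the edges of $T_S$ distance 1 on the criteria of $S$ and distance 2 on the others.

Every tour $T$ satisfies $\sum_i(2n-D_i(T))=sn$. Hence at most $s/\beta\leq k/2$ criteria satisfy $D_i(T)\leq(2-\beta)n$. If $T$ approximates $T_S$ within ratio $2-\beta$, then all the criteria of $S$ are among them. Thus $T$ approximates at most $\binom{\lfloor k/2\rfloor}{s}\leq2^{-s}\binom ks$ of the tours $T_S$. ∎

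## 4. A cycle cover algorithm for the $k$-criteria $TSP(1,2)$

The algorithm is called KCL ($k$-criteria Cover and Link) and is given in Table 2. The threshold $n_0(k,\varepsilon)$ is fixed in Subsection 4.3.

> **KCL**
>
> Set $\eta=1/\lceil8/\varepsilon\rceil$.
>
> For each target $\tau\in\{(1+\eta)n,(1+2\eta)n,\dots,2n\}^k$:
>
> 1. If $n<n_0(k,\varepsilon)$, search exhaustively for a tour with $D_i\leq\tau_i$ for all $i$. Output one if it exists, and go to the next target.
> 2. Find a point $x$ of the subtour polytope with $D_i(x)\leq\tau_i$ for all $i$. If there is none, go to the next target.
> 3. Compute a triangle-free cycle cover $R$ by Lemma 1.
> 4. Output the tour obtained from $R$ and $x$ by Theorem 2.

**Table 2.** *Algorithm* KCL.

### 4.1. *Computing the cycle cover*

We apply Fact 1 to a weighted sum of the criteria. As is usual for min-max problems, the coefficients come from the gradient of a potential function.

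LEMMA 1.– *Let $1/\eta\geq8$ be an integer, $n\geq98k/\eta^4$, and $\tau\in[n,2n]^k$ a target of* KCL. *One can compute in time $k^{O(1)}n^{O(1/\eta)}$ a triangle-free cycle cover $R$ with the following property. If some tour $T^*$ satisfies $D_i(T^*)\leq\tau_i$ for all $i$, then $D_i(R)\leq(1+6\eta)\tau_i$ for all $i$.*

PROOF.– Let $p=k/\eta$ and $h=7/\eta$, so that $n\geq2ph^2/\eta$. We maintain a triangle-free 2-matching $N$, initially empty, and set

$$r_i=\frac{L_i(N)}{\tau_i},\qquad \Psi=\sum_i r_i^p,\qquad \Lambda=\sum_i\frac{r_i^{p}}{L_i(N)},\qquad \lambda_i=\frac{r_i^{p}}{\Lambda L_i(N)}.$$

The weights $w(e)=\sum_i\lambda_i(2-d_i(e))$ lie in $[0,1]$. Round them to multiples of $\eta$, upwards on $N$ and downwards outside $N$, and call the result $w'$. If some triangle-free 2-matching $N'$ satisfies $|N\triangle N'|\leq h$ and $w'(N')>w'(N)$, replace $N$ by $N'$, recompute the weights, and repeat.

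*Number of steps.* In one step, $w(N')-w(N)\geq w'(N')-w'(N)\geq\eta$. So the differences $\Delta_i=L_i(N')-L_i(N)$ satisfy $|\Delta_i|\leq h$ and $\sum_i\lambda_i\Delta_i\leq-\eta$. Since $(1+z)^p\leq1+pz+p^2z^2$ for $|pz|\leq1$, the change in $\Psi$ is at most

$$p\Lambda\sum_i\lambda_i\Big(\Delta_i+\frac{ph^2}{n}\Big)\leq-\frac{p\Lambda\eta}2\leq-\frac{p\eta}{4n}\Psi .$$

As $k2^{-p}\leq\Psi\leq k2^p$, there are $O(n/\eta)$ steps.

*Quality.* At the end, Fact 1 gives $w'(N)\geq(1-\eta)w'(T^*)$, and hence $w(N)\geq w(T^*)-3\eta n$. Therefore $\sum_i\lambda_iL_i(N)\leq(1+3\eta)\sum_i\lambda_i\tau_i$. By the definition of $\lambda$ and Hölder's inequality,

$$\Psi\leq(1+3\eta)\sum_ir_i^{p-1}\leq(1+3\eta)k^{1/p}\,\Psi^{(p-1)/p}.$$

Since $(1+\eta)^p\geq k$, we get $r_i\leq\Psi^{1/p}\leq(1+3\eta)(1+\eta)\leq1+5\eta$.

Finally, join all the paths of $N$, including isolated vertices, into one cycle. If these paths contain between one and three vertices in total, first delete an edge from a cycle of $N$. The resulting cover is triangle-free, and $D_i(R)\leq L_i(N)+1\leq(1+6\eta)\tau_i$. ∎

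### 4.2. *Linking the cycles*

In this subsection $n\geq28$, $R$ is a triangle-free cycle cover, and $x$ is a rational point of the subtour polytope.

We orient each cycle of $R$, call its edges *arcs*, and identify it with its vertex set. A *square* or a *pentagon* is a cycle of $R$ of length 4 or 5. An edge of $G$ is *external* if it joins two different cycles of $R$.

We shall build a random subgraph $F$ of maximum degree 2 which has $6n/7$ edges on average and satisfies $\mathbb E[F]\leq(5R+3x)/7$. It comes from a random matching in an auxiliary graph. Besides arcs, it uses two kinds of edges. The first kind is chosen with probabilities $x/7$, and the orientation prevents it from closing cycles. The second kind is added across small cuts to satisfy the odd-set constraints. A parity argument will show that it closes very few cycles.

#### 4.2.1. *Reinforcing the small cuts*

For a cycle $C$ of $R$, let $\rho(C)=2|C|-7$, which is a positive odd integer. For a union $Q$ of cycles, let $\rho(Q)$ be the sum of their values.

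We call $Q$ *critical* if it consists of an odd number of cycles and $\rho(Q)\leq3$. So a critical set is a square, a pentagon, or a *triple*, that is, a union of three squares.

LEMMA 2.– *One can compute in polynomial time a vector $t$, supported on external edges and with $0\leq t\leq2x$, and a family $\mathcal Q$ of critical sets such that:*

*(i) every critical set $Q$ satisfies*

$$\rho(Q)+x(\delta(Q))+t(\delta(Q))\geq7,\tag{2}$$

*with equality if $Q\in\mathcal Q$;*

*(ii) every edge with $t_e>0$ belongs to $\delta(Q)$ for some $Q\in\mathcal Q$, and every cycle lies in at most two members of $\mathcal Q$;*

*(iii) for every cycle $C$ and every arc $(u,v)$ of another cycle, $t(v,C)\leq4-2x(u,C)$.*

PROOF.– The inequalities (2) hold when $t=2x$ on all external edges. Choose $t$ of minimum sum subject to (2) and to the stated bounds and support. Call a critical set *tight* if (2) is an equality. By minimality, every edge with $t_e>0$ leaves a tight set.

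Let $\mathcal Q$ consist of the tight squares, the tight pentagons, and those tight triples which are disjoint from all other tight triples. To prove (ii), it suffices to consider two distinct tight triples $Q,Q'$ which intersect. Put $a=x+t$, so that $a(\delta(Q))+a(\delta(Q'))=8$.

If the triples shared two squares, we would get $8\geq a(\delta(Q\setminus Q'))+a(\delta(Q'\setminus Q))\geq12$. So they share one square. We have

$$8=a(\delta(Q\cap Q'))+a(\delta(Q\cup Q'))+2a(Q\setminus Q',Q'\setminus Q).$$

The first term is at least 6, and $x(\delta(Q\cup Q'))\geq2$. Hence the square $Q\cap Q'$ is tight, and $t$ vanishes on $\delta(Q\cup Q')$ and between $Q\setminus Q'$ and $Q'\setminus Q$. Every edge of $\delta(Q)$ with $t_e>0$ therefore leaves this square. This proves (ii).

To obtain (iii), we redistribute $t$ between each pair of cycles $C,C'$ without changing $\mu=t(C,C')$. This preserves (i) and (ii). If $\mu=0$ there is nothing to do. Otherwise a tight set $Q$ separates $C$ from $C'$. With $X=x(\delta(Q))$, we have

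$$\mu\leq6-X\leq4 .$$

For a vertex $u$ of one of the two cycles, let $p_u\leq2$ be the sum of $x$ over the edges from $u$ to the other cycle. Let $S$ consist of one or two vertices of the same cycle. Moving $S$ across the cut $\delta(Q)$ gives $2\leq x(\delta(Q\triangle S))\leq X+2|S|-2p(S)$, that is,

$$2p(S)\leq X+2|S|-2.\tag{3}$$

Consider the bipartite flow network from $C$ to $C'$ in which an edge $e$ has capacity $2x_e$, and a vertex $v$ with predecessor $u$ has capacity $c_v=4-2p_u$. We need a flow of value $\mu$. By the max-flow min-cut theorem, it suffices to show that

$$c(A)+c(A')+2x(C\setminus A,C'\setminus A')\geq\mu\qquad\text{for all }A\subseteq C,\ A'\subseteq C'.$$

By symmetry, assume $|A|\geq|A'|$.

– If $A=\emptyset$, the left side is $2x(C,C')\geq\mu$.

– If $|A|\geq2$, apply (3) to the predecessors of two vertices of $A$. This gives $c(A)\geq8-(X+2)\geq\mu$.

– If $A=\{v\}$, let $u$ be the predecessor of $v$. Then $c_v+2x(u,C'\setminus A')=4-2x(u,A')$. When $A'=\emptyset$, this equals $4\geq\mu$. When $A'=\{v'\}$, it is at least 2, and (3) gives $c_{v'}\geq4-X$. The left side is then at least $6-X\geq\mu$.

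We replace $t$ between $C$ and $C'$ by this flow. ∎

#### 4.2.2. *The auxiliary graph*

Write $t_v=t(\delta(v))$, and note that $t_v\leq4$. The graph $H_0$ has two *ports* $v^+$ and $v^-$ for each vertex $v$, and a node $s_C$ for each cycle $C$. Its edges carry the following values $y$.

– For each arc $(u,v)$ of a cycle $C$, there is an *arc edge* $u^+v^-$ of value $5-t_v/2$, an edge $u^+s_C$ of value $t_v/2$, and an edge $v^-s_C$ of value $2-t_v/2$.

– For each edge $uv$ of $G$, there is a *plus edge* $u^+v^+$ of value $x_{uv}$. If $t_{uv}>0$, there is also a *minus edge* $u^-v^-$ of value $t_{uv}$.

The values sum to 7 at each port and to $2|C|$ at $s_C$. For a set $U$ of nodes, let

$$\Phi(U)=y(\delta(U))+\sum_{C:\,s_C\in U}\rho(C).$$

For an arc $(u,v)$ of a square $W$, let $U(u,v)$ consist of $s_W$ and the six ports of $W$ other than $u^+$ and $v^-$.

LEMMA 3.– *If $|U|$ is odd and $U$ is not one of the sets $U(u,v)$, then $\Phi(U)\geq7$.*

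PROOF.– Let $Z=\{v:v^+\in U\}$ and $\mathcal S=\{C:s_C\in U\}$. The three edges associated with an arc $(u,v)$ of $C$ contribute to $y(\delta(U))$ as follows:

– they contribute 0 if neither $u^+$ nor $v^-$ is separated from $s_C$;

– they contribute 2 if both are, in which case the arc is *detached*;

– they contribute 5 if only $u^+$ is, and $7-t_v\geq3$ if only $v^-$ is. In these two cases the arc is *split*.

Since $|U|$ is odd, $|\mathcal S|$ plus the number of split arcs is odd.

Suppose that $Z=V$. A cycle $C\in\mathcal S$ contributes $\rho(C)\geq|C|/4$, and each arc of the other cycles contributes at least 2. So $\Phi(U)\geq n/4\geq7$.

Suppose that $Z=\emptyset$. If $\mathcal S$ contains a cycle, the arcs of this cycle contribute at least 8. Otherwise, either $U$ is a single port and $\Phi(U)=7$, or at least three arcs are split.

In all remaining cases the plus edges contribute $x(\delta(Z))\geq2$, so a further contribution of 5 suffices. Two split arcs provide it.

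Suppose that exactly one arc is split, so that $|\mathcal S|$ is even. If $|\mathcal S|\geq2$, we get at least $3+1+1$. If $\mathcal S=\emptyset$, consider the arc leaving a vertex of $Z$. Either it is the split arc and contributes 5, or it is detached and we get at least $3+2$.

Suppose finally that no arc is split. Let $Q$ be the union of the cycles of $\mathcal S$, whose number is odd. Let $Z'$ be the set of successors of the vertices of $Z$. Then

$$\Phi(U)=\rho(Q)+2|Z\triangle Q|+x(\delta(Z))+t(\delta(Z')).\tag{4}$$

We are done unless $\rho(Q)+2|Z\triangle Q|\leq3$. In that case, if $Z=Q$, then $Q$ is critical and (2) applies. Otherwise $Q$ is a square and $Z\triangle Q$ is a single vertex $u$. Let $v$ be its successor. If $u\in Q$, then $U=U(u,v)$, which is excluded. If $u\notin Q$, then (2) and Lemma 2(iii) give

$$\Phi(U)\geq 3+\big(x(\delta(Q))+2-2x(u,Q)\big)+\big(t(\delta(Q))-t(v,Q)\big)\geq3+6+2-4=7.\qquad∎$$

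A square is *defective* if one of its arcs satisfies $\Phi(U(u,v))<7$. All other cycles of $R$ are *ordinary*.

In each defective square $W$, fix one such arc. Name the vertices $1,2,3,4$ in cyclic order so that this arc is $(4,1)$, and write $\Phi(U(4,1))=7-2\theta$. Formula (4) also holds for this set, and gives

$$x(\delta(\{1,2,3\}))+t_2+t_3+t_4=4-2\theta .\tag{5}$$

In particular, $0<\theta\leq1$.

We obtain the graph $H$ from $H_0$ by two operations in each defective square $W$.

1. Decrease the value of $4^+1^-$ by $\theta$, and increase the values of $4^+s_W$ and $1^-s_W$ by $\theta$.
2. Contract $U(4,1)$ into a single node $K_W$, deleting loops and keeping parallel edges.

The edges keep their names, and we still write $y$ for their values. These remain nonnegative. They sum to 7 at each remaining port, and to $(7-2\theta)-1+2\theta=6$ at $K_W$.

LEMMA 4.– *One can compute in polynomial time a distribution on the matchings of $H$ with the following properties. The node $s_C$ of every ordinary cycle is always covered. Every edge $e$ which is not incident with such a node is chosen with probability $y_e/7$.*

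PROOF.– The first operation decreases no value of $\Phi$, because a cut containing $4^+1^-$ also contains one of $4^+s_W$ and $1^-s_W$. It raises $\Phi(U(4,1))$ to 7. The other sets $U(u,v)$ of the same square separate the nodes of $U(4,1)$, so they do not correspond to sets of nodes of $H$. Since $|U(4,1)|=7$, the contraction preserves parity.

By Lemma 3, every odd set $U$ of nodes of $H$ therefore satisfies $\Phi(U)\geq7$, where each $K_W\in U$ contributes $\rho(W)=1$.

Give capacity 1 to the ports and to the nodes $K_W$. For each ordinary cycle $C$, give $s_C$ capacity $2|C|$, and join it to a new node $s'_C$ of capacity $2|C|-1$ by an edge of value $12|C|$. For the vector $y/7$, the slack is $\rho(C)/7$ at $s'_C$, it is $1/7$ at $K_W$, and it is zero elsewhere.

We check the condition of Fact 2 for a set of odd capacity. If the set separates some $s_C$ from $s'_C$, the new edge suffices. Otherwise the set corresponds to an odd set $U$ of $H$, and the condition reads $\Phi(U)\geq7$. Hence $y/7$ is a convex combination of $b$-matchings.

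Each of these $b$-matchings saturates $s_C$, since the average slack there is zero. It uses $s_Cs'_C$ at most $2|C|-1$ times, so it joins $s_C$ to at least one port. Keeping just one such edge at each $s_C$ gives a matching of $H$. ∎

#### 4.2.3. *From a matching to a subgraph*

With any matching $M$ of $H$ we associate a multiset $F(M)$ of edges of $G$. Each arc edge, plus edge or minus edge of $M$ contributes the corresponding edge of $G$, unless this edge lies inside a defective square. The edges inside a defective square $W$ are chosen as follows.

We count the vertices of $W$ modulo 4 and use two types of Hamiltonian paths on $W$.

– $P(v)$ is obtained by deleting the arc $(v,v+1)$. Its ends are $v$ and $v+1$.

– For $v\neq w$, $P(v,w)$ is obtained by deleting the arcs $(v,v+1)$ and $(w,w+1)$, and then adding the edge $vw$. Its ends are $v+1$ and $w+1$.

The path used depends on the state of $K_W$ in $M$, as shown in Table 3.

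| State | Edge of $M$ at $K_W$ | Weight | Default path | Alternative paths |
|---|---|---|---|---|
| (a) | external plus edge at $v^+$ | $x(v,V\setminus W)$ | $P(v)$ | none |
| (b) | minus edge at $(v+1)^-$ | $t_{v+1}$ | $P(v)$ | $P(v,w)$ |
| (c) | no edge | $1$ | $P(1)$ | $P(1,2)$, $P(1,3)$, $P(2,3)$ |
| (d) | plus edge $v^+4^+$ | $x_{v4}$ | $P(v,4)$ | none |
| (e) | $s_W4^+$ | $t_1/2+\theta$ | $P(4)$ | none |
| (f) | $s_W1^-$ | $2-t_1/2+\theta$ | $P(4)$ | $P(1,3)$, $P(2,3)$ |

**Table 3.** *The states of a defective square. Here $v,w\in\{1,2,3\}$ are distinct. The weight is 7 times the probability of the state in Lemma 4.*

In states (a), (b) and (c), the path contains the arc $(4,1)$. We keep this arc if and only if $4^+1^-\in M$, and we always keep the other two edges. In states (d), (e) and (f), the edge $4^+1^-$ is not in $M$, and we keep the whole path.

It remains to fix the probabilities of the alternative paths. For each pair $vw\in\{12,13,23\}$, we want $P(v,w)$ to receive total weight $x_{vw}$. For this purpose we allow the whole weight of states (b) and (c), and weight $\theta$ from state (f).

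This is a transportation problem, and it satisfies Hall's condition. A single pair has demand at most 1, which state (c) can supply. Two or three pairs cover $\{1,2,3\}$, so they have access to the whole supply $1+\theta+t_2+t_3+t_4$. By (5), the total demand is only

$$x_{12}+x_{13}+x_{23}=3-\tfrac12x(\delta(\{1,2,3\}))=1+\theta+\tfrac12(t_2+t_3+t_4).$$

Fix a solution. In each state, an alternative path is chosen with probability equal to its share of the weight of that state, and the default path is chosen otherwise. These conditional probabilities are used for every matching $M$.

The number of *holes* of a vertex set $S$ is $\sum_{v\in S}(2-\deg_{F(M)}(v))$.

LEMMA 5.– *For every matching $M$ of $H$ and every choice of the paths:*

*(i) $F(M)$ has maximum degree at most 2;*

*(ii) every defective square has a hole, and so does every ordinary cycle $C$ whose node $s_C$ is covered;*

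*(iii) a cycle of $F(M)$ which uses no minus edge is an ordinary cycle of $R$.*

PROOF.– A vertex of an ordinary cycle receives at most one edge through each of its ports, and none through a port matched to $s_C$. This proves (i) and (ii) for ordinary cycles.

Consider a defective square. In states (a), (b) and (c), the edge at $K_W$, if there is one, is attached to an end of the path. External edges at $4^+$ or $1^-$ occur only when the arc $(4,1)$ is deleted, so they take its place at these vertices. In states (d) and (e), the only possible external edge is at $1^-$, and 1 is an end of the path. In state (f), the only possible external edge is at $4^+$, and 4 is an end. In every state the degrees are at most 2, and one end of the path has degree at most 1.

Now let $\Gamma$ be a cycle of $F(M)$ which uses no minus edge. Suppose that it meets a defective square $W$. The edges inside $W$ form no cycle, so $\Gamma$ enters and leaves $W$ by two external plus edges. This requires state (a) for some $v$, together with a plus edge at $4^+$. But then the arcs $(v,v+1)$ and $(4,1)$ are both deleted, and $v$ and 4 are not connected inside $W$. This is a contradiction.

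So $\Gamma$ meets only ordinary cycles, and it uses both ports of each of its vertices. An arc edge uses one port of each sign, whereas a plus edge uses two ports of sign $+$. Hence $\Gamma$ consists of arcs only. ∎

LEMMA 6.– *Let $M$ follow the distribution of Lemma 4. Every cycle $C$ of $R$ has $2|C|/7$ holes on average, and*

$$\mathbb E[L_i(F(M))]\leq\tfrac57D_i(R)+\tfrac37D_i(x)\qquad(i=1,\dots,k).$$

PROOF.– In an ordinary cycle $C$, the edges at the ports have total value $14|C|$, counted once per port. Of this total, $2|C|$ goes to $s_C$. So there are $2|C|/7$ holes on average.

In a defective square $W$, put $S=\{1,2,3\}$. There are three edges inside $W$ if $4^+1^-\in M$ or if the state is (d), (e) or (f). Otherwise there are two. Seven times their expected number is thus

$$14+(5-t_1/2-\theta)+x(4,S)+(2+2\theta)=21-t_1/2+\theta+x(4,S).$$

We have $x(\delta(W))+2x(4,S)=x(\delta(S))+2$. By (5), seven times the expected sum of the degrees in $W$ is

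$$42-t_1+2\theta+2x(4,S)+x(\delta(W))+t(\delta(W))=44+2\theta+x(\delta(S))+t_2+t_3+t_4=48 .$$

So $W$ has $8-48/7=8/7$ holes on average.

Let $f=\mathbb E[F(M)]$ and $z=(5R+3x)/7$. We claim that $f\leq z$. For an edge which is not inside a defective square, this follows from the values $y$ and from $t\leq2x$.

Inside a defective square, an edge may occur as a kept arc or as the added edge of a path $P(v,w)$.

– An edge $e$ occurs as the added edge with probability $x_e/7$.

– For $v\leq3$, the arc $(v,v+1)$ is deleted in states (a) and (d) for $v$, and whenever an alternative path $P(v,w)$ is chosen. These events are disjoint and have total weight $x(\delta(v))=2$. So the arc is kept with probability at most $5/7$.

– The arc $(4,1)$ is kept only if $4^+1^-\in M$ or an alternative path is chosen in state (f). The total weight is at most $(5-t_1/2-\theta)+\theta\leq5$.

This proves the claim.

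There are $2n/7$ holes on average, so $f(E)=6n/7$, whereas $z(E)=8n/7$. All distances are at least 1, and hence

$$\mathbb E[L_i(F(M))]=D_i(f)+\frac{2n}7\leq D_i(f)+D_i(z-f)=D_i(z).\qquad∎$$

#### 4.2.4. *One tour for all the criteria*

Lemma 6 bounds only expectations. To satisfy the $k$ bounds at once, we use a simple form of the merging technique for multi-budgeted matchings [CHEKURI 11, GRANDONI 14].

LEMMA 7.– *Suppose that we are given an explicit distribution on the matchings of a multigraph with $O(n)$ nodes, and $q$ affine functions whose edge coefficients are $O(1)$ in absolute value. One can compute in polynomial time a matching on which each function is within $O(q^2\sqrt n)$ of its expectation.*

PROOF.– By Carathéodory's theorem, we may reduce the support to at most $q+1$ matchings without changing the expectations.

Take two of them, $M$ and $M'$, with probabilities in the proportion $\alpha:1-\alpha$. Their symmetric difference consists of disjoint alternating paths and cycles. Delete $O(\sqrt n)$ edges so that each component has at most $\sqrt n$ edges. We obtain a matching by keeping $M\cap M'$ and choosing, in each component, either the edges of $M$ or those of $M'$.

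Give these two options the probabilities $\alpha$ and $1-\alpha$, apply Fact 3, and decide the at most $q$ remaining components arbitrarily. On the resulting matching, each function is within $O(q\sqrt n)$ of its weighted mean over $M$ and $M'$. Replace $M$ and $M'$ by this matching, with the sum of their probabilities. After at most $q$ such steps, one matching remains. ∎

THEOREM 2.– *Let $n\geq28$, let $R$ be a triangle-free cycle cover, and let $x$ be a rational point of the subtour polytope. One can compute deterministically, in polynomial time, a tour $T$ such that*

$$D_i(T)\leq\tfrac57D_i(R)+\tfrac37D_i(x)+O(k^2\sqrt n)\qquad(i=1,\dots,k),$$

*where the hidden constant is absolute.*

PROOF.– Let $Q\in\mathcal Q$ consist of $q_Q\in\{1,3\}$ cycles. For a matching $M$, let $\mathrm{out}(Q)$ be the number of edges of $F(M)$ leaving $Q$, and set

$$\psi(Q)=\mathrm{out}(Q)+\mathrm{holes}(Q)-q_Q-1 .$$

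The sum $\mathrm{out}(Q)+\mathrm{holes}(Q)$ equals $2|Q|$ minus twice the number of edges inside $Q$. So $\psi(Q)$ is an even integer, it is at least $-4$, and it does not depend on the choice of the paths.

Under the distribution of Lemma 4, equality in (2) and Lemma 6 give

$$\mathbb E[\psi(Q)]=\frac{7-\rho(Q)}7+\frac{2|Q|}7-q_Q-1=0 .$$

We apply Lemma 7 to the following $k+2$ functions of $M$:

– for each $i$, the expectation of $L_i(F(M))$ over the choice of the paths;

– the number of uncovered nodes $s_C$;

– the sum $\sum_{Q\in\mathcal Q}\psi(Q)$.

These functions are affine. Indeed, the expected incidence vector inside a defective square is the sum of two terms. One depends only on the state of $K_W$, and the other is the arc $(4,1)$ when $4^+1^-\in M$. The coefficients are $O(1)$, because an edge of $H$ affects $O(1)$ edges of $G$ and each cycle lies in at most two members of $\mathcal Q$.

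Once $M$ is obtained, we fix the paths by Fact 3, which changes each of the first $k$ values by $O(k)$. For some $\zeta=O(k^2\sqrt n)$, the resulting multiset $F$ satisfies

$$L_i(F)\leq\tfrac57D_i(R)+\tfrac37D_i(x)+\zeta,\qquad\sum_{Q\in\mathcal Q}\psi(Q)\leq\zeta,$$

and at most $\zeta$ nodes $s_C$ are uncovered. By (1), it remains to show that $F$ has $O(\zeta)$ cycles.

By Lemma 5(ii), at most $\zeta$ cycles of $R$ have no hole. At most $2\zeta$ members of $\mathcal Q$ contain such a cycle, and their values $\psi$ sum to at least $-8\zeta$.

Every other member has at least $q_Q$ holes, so $\psi(Q)\geq\mathrm{out}(Q)-1$. Since $\psi(Q)$ is even, it is nonnegative, and it is at least 2 when $\mathrm{out}(Q)\geq2$. Altogether, at most $2\zeta+9\zeta/2\leq7\zeta$ members of $\mathcal Q$ satisfy $\mathrm{out}(Q)\geq2$.

By Lemma 2(ii), a cycle of $F$ which uses a minus edge crosses the cut of some $Q\in\mathcal Q$. It crosses this cut at least twice, so it meets one of the at most $7\zeta$ members just counted. Each member has at most 12 vertices, and the cycles of $F$ are vertex-disjoint. Hence there are at most $84\zeta$ such cycles.

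By Lemma 5(iii), every other cycle of $F$ is a cycle of $R$ without a hole. There are at most $\zeta$ of these. ∎

### 4.3. *Analysis of* KCL

THEOREM 3.– *For every $k\geq1$ and $\varepsilon\in(0,1]$,* KCL *returns a $(1/7+\varepsilon)$-approximate Pareto curve for the $k$-criteria $TSP(1,2)$, that is, it achieves the ratio $8/7+\varepsilon$. It is deterministic, outputs at most $\lceil8/\varepsilon\rceil^k$ tours, and runs in time $g(k,\varepsilon)\,n^{O(1/\varepsilon)}$ for some function $g$.*

PROOF.– Choose $n_0(k,\varepsilon)\geq98k/\eta^4$ such that the error term of Theorem 2 is at most $\eta n$ for all $n\geq n_0(k,\varepsilon)$. There are $\eta^{-k}$ targets, and each gives at most one tour. The time bound follows from Lemma 1 and Theorem 2.

Let $T^*$ be any tour. Since $n\leq D_i(T^*)\leq2n$, some target satisfies

$$D_i(T^*)\leq\tau_i\leq(1+\eta)D_i(T^*)\qquad(i=1,\dots,k).$$

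If $n<n_0(k,\varepsilon)$, Step 1 outputs a tour within ratio $1+\eta$ of $T^*$. Otherwise Step 2 finds a point $x$, because $T^*$ is feasible. By Lemma 1 and Theorem 2, the tour $T$ of Step 4 satisfies, for every $i$,

$$D_i(T)\leq\tfrac57(1+6\eta)\tau_i+\tfrac37\tau_i+\eta n\leq\big(\tfrac87+6\eta\big)(1+\eta)D_i(T^*)\leq\big(\tfrac87+8\eta\big)D_i(T^*).$$

The last inequality uses $\eta\leq1/8$. Since $8\eta\leq\varepsilon$, the theorem follows. ∎

## 5. Concluding remarks

For each constant ratio strictly between $8/7$ and 2, Theorems 1 and 3 show that the worst-case number of tours needed is $2^{\Theta(k)}$. A curve of this size can be computed in polynomial time for fixed $k$, and the degree of the polynomial does not depend on $k$. This degree is, however, much larger than that of KNN.

Section 4 uses only the inequalities $1\leq d_i(e)\leq2$. Theorem 3 therefore holds for all rational distances in the interval $[1,2]$, with an additional factor in the running time which is polynomial in their encoding length. For one criterion, this improves the ratio $6/5$ which follows on such instances from the $4/5$-approximation for Max TSP [DUDYCZ 17].

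For one criterion and distances in $\{1,2\}$, the ratio $11/10+\varepsilon$ of [ZHONG 26] remains better than ours. We leave open whether it can be reached for every fixed number of criteria.
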